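# Sliced Wasserstein Regression without Convexity: Root-$n$ Rates and the Sample Size Needed per Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced Wasserstein regression relates multivariate distributions to Euclidean predictors. Its known root-$n$ guarantee requires smooth densities, $n^{(p+4)/4}$ observations from each of $n$ distributions on $\mathbb R^p$, and convexity of the image of the model under slicing. We show that for the Radon transform this image is not convex in any dimension $p\ge2$, and we develop a theory that needs neither convexity of the image nor smoothness. For densities bounded above and below on a convex body, each observed through $N$ draws, the mean squared error is at most of order $n^{-1}+N^{-\alpha_p}$, uniformly in the predictor, where $\alpha_2=3/2$ and $\alpha_p=1+2/p$ for $p\ge3$. The result uses a slope condition, which always holds near the mean predictor and for local regression. A minimax lower bound matches this rate up to a factor $n^{\epsilon}$, for all planar domains and for polytopes in higher dimensions. The critical sample size per distribution is therefore $n^{2/3}$ in the plane and $n^{p/(p+2)}$ otherwise.

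## 1 Introduction

In many studies each subject contributes a cloud of multivariate measurements, and one asks how the law of the cloud changes with covariates. Fréchet regression (Petersen and Müller, 2019) addresses this question once a metric has been chosen. Chen, Zhou and Müller (2026), henceforth CZM, chose the sliced Wasserstein distance (Bonneel et al., 2015).

Theorem 6.1 of CZM concerns global slice-averaged Wasserstein (GSAW) regression. It gives the pointwise rate $n^{-1/2}$ and the uniform rate $n^{-1/(2+\epsilon)}$. The densities must have more than $p/2$ derivatives, and $N\gtrsim n^{(p+4)/4}$ observations per distribution are needed when the densities are unknown. Most importantly, the sliced quantile functions of the model must form a convex set.

Subsequent work has treated neighboring problems. Park and Gaynanova (2026) obtained uniform parametric rates for responses with a Gaussian copula. Li, Zhu and Chen (2026) studied Wasserstein barycenters of smooth densities, with nonparametric rates in the number of draws. For univariate barycenters, Bigot et al. (2018) gave risk bounds in both sample sizes, and Bourarach, Heck and Patilea (2026) found the minimax rates.

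The univariate results do not settle the sliced problem. Slices of a bounded density can be discontinuous and typically vanish at their endpoints, so they fall outside the regular class of Bourarach et al. On their unrestricted class the root-$n$ rate requires $N\gtrsim n^2/\log n$. Moreover, an average of sliced quantile functions need not come from any multivariate distribution.

We show that the convexity assumption of CZM fails for the Radon transform on their density class, and we prove the root-$n$ rate without it. The bound is nonasymptotic, has no loss in the uniform exponent, and uses no derivatives of the densities. It holds with fewer observations per distribution than there are distributions, and the exponent in this requirement is optimal. The main new ingredient is an estimate for the smoothing effect of the Radon transform that remains valid up to the boundary of an arbitrary convex body.

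Several tools are borrowed. Strong convexity of transport costs along mixtures was used for Wasserstein barycenters by Carlier, Delalande and Mérigot (2024). Comparisons with negative Sobolev norms appear in Peyre (2018) and Park and Slepčev (2023). Schötz (2019) derived rates on nonconvex subsets of Hilbert spaces from growth conditions. Our lower bound matches moments within an affine family of densities, as Bourarach et al. do on the line.

Sections 2 and 3 describe the slicing geometry and the regression model. The estimator is defined in Section 4, the main results are in Section 5, and Section 6 discusses their limits. Local regression, auxiliary lemmas and all proofs are in the Appendix.

## 2 Slicing Multivariate Distributions

### 2.1 Preliminaries

We write $|\cdot|$ for Euclidean norm and for volume, and assume the following.

**(D1)** $D\subset\mathbb R^p$, $p\ge2$, is compact and convex with nonempty interior.

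Let $R$ be the diameter of $D$ and $\mu_*$ the uniform distribution on $D$. For $M>1$, put
$$\mathscr F_M=\{\mu:\ \mu(D)=1,\ M^{-1}\mu_*\le\mu\le M\mu_*\}.$$
Fitted distributions are sought in a class $\mathscr F$ with the following property.

**(F1)** $\mathscr F\subset\mathscr F_M$ is nonempty, weakly closed, and contains all mixtures of its members.

Examples are $\mathscr F_M$ itself and the closure of the smooth class of CZM. Positive constants $c,C$ depend only on $D$ and $M$ unless stated otherwise.

### 2.2 Radon Transform and Sliced Distance

Let $\Theta$ be the unit sphere with uniform probability measure $d\theta$. The Radon transform $\mathcal Rf(\theta,u)$ is the integral of $f$ over $\{z:\langle\theta,z\rangle=u\}$. For $Z\sim\mu$, denote the density, distribution function and quantile function of $\langle\theta,Z\rangle$ by $g_\mu(\theta,\cdot)$, $F_\mu(\theta,\cdot)$ and $Q_\mu(\theta,\cdot)$. A subscript $*$ refers to $\mu_*$, and $\theta$ is often suppressed.

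With $\|\cdot\|$ the norm of $\mathcal H=L^2(\Theta\times(0,1))$, the sliced Wasserstein distance is
$$d_{SW}(\mu,\nu)=\|Q_\mu-Q_\nu\|.$$
CZM assume:

**(A1)** $\{Q_\mu:\mu\in\mathscr F\}$ is closed and convex in $\mathcal H$.

The space of all distributions is not geodesic under $d_{SW}$ (Park and Slepčev, 2023; Kitagawa and Takatsu, 2023), so its image is not convex. Restricting to smooth positive densities does not repair this.

**Proposition 2.1.** *Assume (D1) and (F1). Suppose that for each $\phi\in C_c^\infty(\operatorname{int}D)$ with integral zero, $\mu_*+\eta\phi\,dz\in\mathscr F$ for all sufficiently small $\eta\ge0$. Then (A1) is false.*

The hypothesis holds for any class defined by positive bounds on finitely many derivatives and by density bounds that $\mu_*$ satisfies strictly.

## 3 Sliced Wasserstein Regression

Let $(X,\mu)$ be a random element of $\mathbb R^q\times\mathscr F_M$ with $\Sigma=\operatorname{Var}(X)$ positive definite. Set
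$$s_G(X,x)=1+(X-EX)^\top\Sigma^{-1}(x-EX),\qquad \varrho(x)=|\Sigma^{-1/2}(x-EX)|.$$
Since $Es_G(X,x)=1$, the GSAW target of CZM is
$$m_G(x)=\operatorname*{argmin}_{\omega\in\mathscr F}E[s_G(X,x)d_{SW}^2(\mu,\omega)]=\operatorname*{argmin}_{\omega\in\mathscr F}J_{B_G(x)}(\omega),$$
where
$$J_B(\omega)=\|Q_\omega-B\|^2,\qquad B_G(x)=E[s_G(X,x)Q_\mu].$$
Minimizers exist by weak compactness. In place of (A1) we use a slope condition on $B\in\mathcal H$, with a constant $\kappa\in(0,1]$.

**(S)** For almost every $\theta$, the function $B(\theta,\cdot)-\kappa Q_*(\theta,\cdot)$ is nondecreasing.

**Proposition 3.1.** *Assume (D1) and (F1), and let $B$ satisfy (S). Then $J_B$ has a unique minimizer $m$ in $\mathscr F$, and*
$$J_B(\omega)-J_B(m)\ge\kappa M^{-4}d_{SW}^2(\omega,m),\qquad\omega\in\mathscr F.\tag{1}$$
*For every $\hat B\in\mathcal H$ and every minimizer $\hat m$ of $J_{\hat B}$ in $\mathscr F$,*
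$$d_{SW}(\hat m,m)\le2M^4\kappa^{-1}\|\hat B-B\|.\tag{2}$$

Nothing is required of $\hat B$. This matters because sample regression weights can be negative and empirical quantile functions are step functions.

**Proposition 3.2.** *Under (D1), $B_G(x)$ satisfies (S) in each of the following cases.*

1. *For every law of $(X,\mu)$, if $\varrho^2(x)\le2M^{-4}$, with $\kappa=1/(2M^2)$.*
2. *If $s_G(X,x)\ge0$ almost surely, with $\kappa=M^{-2}$.*
3. *If $E[Q_\mu\mid X]$ is affine in $X$ and $x$ lies in the closed convex hull of the support of $X$, with $\kappa=M^{-2}$.*

For their second, slice-wise method, CZM use a different assumption, which our results also cover.

**(A2)** The projection of $B_G(x)$ onto the convex set of slice-wise quantile functions belongs to $\{Q_\mu:\mu\in\mathscr F\}$.

Under (A2) the slice-wise target equals $m_G(x)$.

## 4 Estimation

Let $(X_i,\mu_i)$, $i=1,\dots,n$, be independent copies of $(X,\mu)$.

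**(P1)** $K_X=E\{1+\varrho^2(X)\}^2<\infty$. Given all the pairs, we observe $N_i\ge N$ draws from each $\mu_i$, all independent, where the $N_i$ are nonrandom.

The moment condition is the usual one for root-$n$ estimation of $\Sigma$. Let $\hat\mu_i$ be the empirical measure of the $i$th sample. Fully observed responses correspond to $N=\infty$ and $\hat\mu_i=\mu_i$.

Let $\bar X$ and $\hat\Sigma$ be the sample mean and covariance, with divisor $n$, and put $s_{iG}(x)=1+(X_i-\bar X)^\top\hat\Sigma^{-1}(x-\bar X)$. Choose any
$$\hat m_G(x)\in\operatorname*{argmin}_{\omega\in\mathscr F}\ n^{-1}\sum_{i=1}^ns_{iG}(x)\,d_{SW}^2(\hat\mu_i,\omega).$$
If $\hat\Sigma$ is singular, choose any element of $\mathscr F$. This is the estimator of CZM with the density estimation step removed.

Sampling noise within distributions averages out over $i$. What remains is the bias
$$b_N=\sup_{N'\ge N}\ \sup_{\nu\in\mathscr F_M}\|EQ_{\hat\nu_{N'}}-Q_\nu\|,\qquad b_\infty=0,$$
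where $\hat\nu_{N'}$ is the empirical measure of $N'$ draws from $\nu$. Define
$$\alpha_p=\min\Big\{\frac{p+1}2,\ 1+\frac2p\Big\}.$$

**Proposition 4.1.** *Under (D1), $b_N^2\le\min\{2M^2R^2N^{-1},\,CN^{-\alpha_p}\}$.*

## 5 Convergence and Optimality

**Theorem 5.1 (GSAW regression without convexity).** *Assume (D1), (F1) and (P1). Let $\mathcal X\subset\mathbb R^q$ be a bounded set on which $B_G(x)$ satisfies (S) with a common $\kappa$. Then $m_G(x)$ is unique for $x\in\mathcal X$, and for all $n$ and $N$,*
$$E\sup_{x\in\mathcal X}d_{SW}^2(\hat m_G(x),m_G(x))\le\frac{300M^8}{\kappa^2}\sup_{x\in\mathcal X}\{1+\varrho^2(x)\}\Big(\frac{K_XR^2}n+b_N^2\Big).\tag{3}$$
*In particular,*
$$\sup_{x\in\mathcal X}d_{SW}(\hat m_G(x),m_G(x))=O_p(n^{-1/2}+N^{-\alpha_p/2}).$$
*The same conclusions hold with $\kappa=1$ if (S) is replaced by (A1) or (A2).*

The expectation is an outer expectation if necessary. The uniform root-$n$ rate holds once $N\gtrsim n^{2/3}$ for $p=2$, and once $N\gtrsim n^{p/(p+2)}$ for $p\ge3$. For $N\ge n$, the first bound in Proposition 4.1 gives a constant that does not involve $p$.

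For the lower bound, fix $x$ and a law of $X$ with $K_X<\infty$. Let $\mathcal P$ consist of the laws of $(X,\mu)$ with this marginal for which $B_G(x)$ satisfies (S) with $\kappa=M^{-2}$.

**Theorem 5.2 (Minimax rate).** *Assume (D1), and let $D$ be a polytope if $p\ge3$. Take $\mathscr F=\mathscr F_M$ and $N_i=N$ in (P1). For every $\epsilon>0$ there are $c_\epsilon,C'>0$ such that, for all $n,N\ge1$,*
$$c_\epsilon\big(n^{-1}+n^{-\epsilon}N^{-\alpha_p}\big)\le\inf_{\tilde m}\sup_{\mathcal P}Ed_{SW}^2(\tilde m,m_G(x))\le C'\big(n^{-1}+N^{-\alpha_p}\big),$$
*where the infimum is over all estimators.*

Thus no estimator attains the root-$n$ rate when $N\asymp n^\beta$ with $\beta<1/\alpha_p$.

With smoothness, Theorem 5.1 also controls the sup-norm distance $d_\infty$ between densities on all of $D$.

**(F2)** For an integer $k\ge1$, the densities in $\mathscr F$ and their derivatives up to order $k-1$ are Lipschitz on $D$ with a common constant.

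**Corollary 5.1.** *Under (F2) and the assumptions of Theorem 5.1, if $N\gtrsim n^{1/\alpha_p}$, then*
$$\sup_{x\in\mathcal X}d_\infty(\hat m_G(x),m_G(x))=O_p\big(n^{-k/(2k+2p+1)}\big).$$

Under (A2) and $k\ge p+1$, Corollary 6.1 of CZM states the rate $n^{-2(k-p)/(7k)}$ for their slice-wise estimator of the same target. The exponent above is larger for all $k$ and $p$. For $p=2$ and $k=3$, it is $3/11$ against $2/21$.

## 6 Discussion and Outlook

The GSAW objective is strongly convex along mixtures, and this substitutes for convexity in quantile coordinates. The two expressions in $\alpha_p$ reflect different obstructions. In the plane, the hardest features to recover are interior oscillations of wavelength about $N^{-1/2}$. In higher dimensions they lie near a vertex, in a region of mass about $1/N$.

The results have limits. We treat only the Radon transform, and the minimization is constrained to $\mathscr F$, as in the theory of CZM. We make no claim at predictor values where (S), (A1) and (A2) all fail. The lower bound leaves a factor $n^\epsilon$ and concerns the full class $\mathscr F_M$. Smooth subclasses, or curved domains with $p\ge3$, may permit smaller $N$.

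## Appendix A: Local Sliced Wasserstein Regression

Let $q=1$ and $B(x)=E[Q_\mu\mid X=x]$. The conditional Fréchet mean $m(x)$ minimizes $J_{B(x)}$ over $\mathscr F$. For a kernel $K$ and bandwidth $h$, put $K_h=h^{-1}K(\cdot/h)$ and $\hat\upsilon_j=n^{-1}\sum_iK_h(X_i-x)(X_i-x)^j$. The local estimator $\hat m_{L,h}(x)$ minimizes $\sum_iw_i(x)d_{SW}^2(\hat\mu_i,\omega)$ over $\mathscr F$, where
$$w_i(x)=\frac{K_h(X_i-x)\{\hat\upsilon_2-\hat\upsilon_1(X_i-x)\}}{n(\hat\upsilon_0\hat\upsilon_2-\hat\upsilon_1^2)}.$$

**(L1)** $K$ is a symmetric Lipschitz density supported on $[-1,1]$.

**(L2)** On a neighborhood of a compact interval $\mathcal T$, $X$ has a continuous positive density and $x\mapsto B(x)\in\mathcal H$ has a Lipschitz derivative.

**Theorem A.1.** *Assume (D1), (F1), the sampling scheme of (P1), and (L1)–(L2). Let $h\to0$ and $nh/\log n\to\infty$. Then $m(x)$ is unique on $\mathcal T$, and*
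$$\sup_{x\in\mathcal T}d_{SW}(\hat m_{L,h}(x),m(x))=O_p\Big(h^2+\sqrt{\frac{\log n}{nh}}+N^{-\alpha_p/2}\Big).$$
*At a fixed $x$ the logarithm can be omitted.*

None of (S), (A1) or (A2) is assumed here. For $N\gtrsim n^{4/(5\alpha_p)}$ and $h\asymp(\log n/n)^{1/5}$, the uniform rate is $(\log n/n)^{2/5}$. CZM obtain $n^{-1/(3+\epsilon)}$ under (A1).

## Appendix B: Auxiliary Lemmas

Let $[u_-,u_+]$ be the projection of $D$ in direction $\theta$. With $\iint$ denoting integration over $\theta\in\Theta$ and $u\in(u_-,u_+)$, define
$$\|G\|_-^2=\iint G^2/g_*,\qquad\|r\|_+^2=\iint r^2g_*.$$

**Lemma B.1.** *Fix $\theta$ and $\mu,\nu\in\mathscr F_M$. Then $Q_\mu$ is absolutely continuous, and the following hold, almost everywhere where derivatives appear.*

1. *$Q_*'(t)\le Q_*'(s)\max\{s/t,(1-s)/(1-t)\}$.*
2. *If $t$ lies between $F_\mu(u)$ and $F_\nu(u)$, then $M^{-1}\le Q_*'(t)g_*(u)\le M$.*
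3. *$M^{-2}\le Q_\mu'/Q_*'\le M^2$.*
4. *$Q_\mu(t)-u_-\le M^2Rt^{1/p}$ and $Q_\mu'(t)\le M^2Rt^{1/p-1}/(1-t)$.*

*Proof.* By Brunn's theorem, $g_*^{1/(p-1)}$ is concave on $[u_-,u_+]$. Hence $g_\mu$ is locally bounded away from zero in the interior, which gives absolute continuity. The positive function $I=g_*\circ Q_*=1/Q_*'$ is concave, since $I'=(\log g_*)'\circ Q_*$ is nonincreasing. Thus $I(t)/t$ is nonincreasing and $I(t)/(1-t)$ is nondecreasing, which proves part 1.

For $t$ as in part 2 and $s=F_*(u)$, both ratios in part 1 lie in $[M^{-1},M]$. This proves part 2. Part 3 follows from $Q_\mu'(F_\mu(u))=1/g_\mu(u)$.

Shrinking $D$ toward a point that minimizes $\langle\theta,\cdot\rangle$ shows that $F_*(u)\ge\{(u-u_-)/R\}^p$. Hence $Q_*(t)-u_-\le Rt^{1/p}$. Integrating part 1 over $s\in(0,t)$ gives $t(1-t)Q_*'(t)\le Rt^{1/p}$. Part 3 now yields part 4. ∎

**Lemma B.2.** *For $\omega,\nu\in\mathscr F_M$ and $B\in\mathcal H$,*
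$$J_B(\omega)-J_B(\nu)=2\iint\int_{F_\nu(u)}^{F_\omega(u)}\{B(t)-u\}\,dt.\tag{4}$$
*Moreover, for each $\theta$,*
$$M^{-3}\int\frac{(F_\omega-F_\nu)^2}{g_*}du\le\int_0^1(Q_\omega-Q_\nu)^2dt\le M^3\int\frac{(F_\omega-F_\nu)^2}{g_*}du.\tag{5}$$

*Proof.* Integrating
$$\{Q_\omega(t)-B(t)\}^2=\{u_+-B(t)\}^2+2\int_{u_-}^{u_+}\mathbf 1\{t\le F_\omega(u)\}\{B(t)-u\}\,du$$
over $t$ gives (4), slice by slice. For (5), take $B=Q_\nu$ and write $u=Q_\nu(F_\nu(u))$. By Lemma B.1, $Q_\nu'(t)g_*(u)\in[M^{-3},M^3]$ throughout the inner integral. ∎

The next lemma localizes the classical Sobolev smoothing of the Radon transform (Natterer, 2001). Its proof uses slowly varying norms in the sense of Hörmander (1983), built from caps in the spirit of Bárány and Larman (1988). Put $\sigma=1/2$ if $p=2$ and $\sigma=3/4$ if $p\ge3$, and write
$$[\varphi]_I^2=\int_I\int_I\frac{|\varphi(t)-\varphi(s)|^2}{|t-s|^{1+2\sigma}}\,ds\,dt,\qquad I_\tau=[\tau/2,3\tau].$$

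**Lemma B.3.** *For $\mu\in\mathscr F_M$ and $0<\tau\le1/4$,*
$$\int_\Theta[Q_\mu'(\theta,\cdot)]_{I_\tau}^2\,d\theta\le C\tau^{2/p-1-2\sigma}.$$

*Proof.* Define $Q(y,\cdot)=Q_\mu(y,\cdot)$ for every $y\ne0$ as the quantile function of $\langle y,Z\rangle$, and set
$$\mathcal E(y)=\tau^{2\sigma-1}[\log Q'(y,\cdot)]_{I_\tau}^2.$$
This function is homogeneous of degree zero. For unit $y$ we have $Q'\le C\tau^{1/p-1}$ on $I_\tau$, so it suffices to prove $\int_\Theta\mathcal E\le C$.

For a convex body $A$, let $w_A(v)=\max_A\langle v,\cdot\rangle-\min_A\langle v,\cdot\rangle$. Define
$$\mathcal C(y)=\{z\in D:\langle y,z\rangle\le Q(y,3\tau)\},\qquad|v|_y=\frac{w_{\mathcal C(y)}(v)}{w_{\mathcal C(y)}(y)},$$
and $U(y)=\{y':|y'-y|_y\le1/2\}$. Constants in Steps 1 and 2 depend only on $p$ and $M$.

**Step 1: nearby caps are comparable.** Translate so that $\langle y,\cdot\rangle$ is minimized over $D$ at $0$. Write $\mathcal C=\mathcal C(y)$ and $w=w_{\mathcal C}(y)$, and let $y'\in U(y)$. On $\mathcal C$ we have $|\langle y'-y,z\rangle|\le w/2$. Shrinking points of $D$ toward $0$ gives
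$$|\langle y'-y,z\rangle|\le\tfrac12\max\{w,\langle y,z\rangle\},\qquad z\in D.$$
Since $\mu(\mathcal C)=3\tau$, it follows that $Q(y',3\tau)\le3w/2$. Therefore $\langle y,z\rangle\le3w$ on $\mathcal C(y')$, and
$$\mathcal C(y')\subset3\mathcal C.\tag{6}$$

The two caps have equal $\mu$-mass, so $|\mathcal C(y')|\ge M^{-2}|\mathcal C|$. For convex bodies $A'\subset A$ one has $|A'|/|A|\le p\,w_{A'}(v)/w_A(v)$. Indeed, $A$ contains a double cone over each section, so sections normal to a unit vector $v$ have volume at most $p|A|/w_A(v)$. Applying this to (6) gives $w_{\mathcal C(y')}\asymp w_{\mathcal C}$. As $w_{\mathcal C}(y')\in[w/2,3w/2]$, we obtain
$$|\cdot|_{y'}\asymp|\cdot|_y,\qquad y'\in U(y).\tag{7}$$
Also $\mathcal C\supset\{w/w_D(y)\}D$, so
$$|v|_y\ge w_D(v)/w_D(y).\tag{8}$$

**Step 2: a local average.** We show that
$$|U(y)|^{-1}\int_{U(y)}\mathcal E(y')\,dy'\le C.\tag{9}$$
The left side is unchanged by rescaling $y$. It is also unchanged by an invertible linear change of $z$ together with the dual change of $y$. By John's theorem we may thus assume that $\mathcal C$ contains a unit ball and has diameter at most $2p$, and that $|y|=1$. Then $|\cdot|_y\asymp|\cdot|$, so $U(y)$ lies in a fixed ball and has volume at least $c$.

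Let $f$ be the density of $\mu$ and put $\tilde f=\tau^{-1}f\mathbf 1_{3\mathcal C}$. Since $f\le3M^2\tau/|\mathcal C|$, the function $\tilde f$ is bounded by $C$. It is supported in a ball of radius $6p$.

Let $y'\in U(y)$ and $\theta=y'/|y'|$. By (6),
$$g_\mu(\theta,u)=\tau\,\mathcal R\tilde f(\theta,u)\qquad\text{for }u\le Q(\theta,3\tau).$$
In particular $Q'(\theta,t)\ge c/\tau$ on $I_\tau$. Conversely, Lemma B.1 gives $Q'(t)\le6M^4Q'(s)$ for $t\in I_\tau$ and $s<3\tau$. Integrating in $s$ and using (6) gives $Q'(t)\le C/\tau$. The substitution $t=F_\mu(\theta,u)$ now yields
$$\mathcal E(y')\le C[\mathcal R\tilde f(\theta,\cdot)]_{\mathbb R}^2.$$
Write $\mathcal J$ for the Fourier transform. Plancherel's identity and the Fourier slice theorem give
$$\int_\Theta[\mathcal R\tilde f(\theta,\cdot)]_{\mathbb R}^2\,d\theta=C\int_{\mathbb R^p}|\xi|^{2\sigma+1-p}|\mathcal J\tilde f(\xi)|^2d\xi\le C\big(\|\tilde f\|_{L^1}^2+\|\tilde f\|_{L^2}^2\big)\le C,$$
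because $-p<2\sigma+1-p\le0$. This proves (9).

**Step 3: integration.** Let $0<w_D(y')\le1$. By (7) and (8), there is $c>0$ such that $|y-y'|_{y'}\le c$ implies
$$y'\in U(y),\qquad|U(y)|\le C|U(y')|,\qquad w_D(y)\le2.$$
These $y$ fill a set of volume $(2c)^p|U(y')|$. Hence
$$\int_{w_D(y)\le2}\frac{\mathbf 1\{y'\in U(y)\}}{|U(y)|}\,dy\ge c.$$
Multiply by $\mathcal E(y')$, integrate in $y'$, and apply (9). This gives $\int_{w_D\le1}\mathcal E\le C|\{w_D\le2\}|$. Homogeneity completes the proof. ∎

Distinct elements of $\mathcal H$ can have the same projection onto the model. The next lemma provides the separation needed for the lower bound.

**Lemma B.4.** *Let $\mathscr F=\mathscr F_M$, and let $A_0,A_1$ be convex combinations of functions $Q_\mu$ with $\mu\in\mathscr F_M$. Suppose $F_*\pm G=F_{\omega_\pm}$ for some $\omega_\pm\in\mathscr F_M$, and that*
$$\|A_j-Q_*\|\le C_0\delta,\qquad\|G\|_-\le C_0\delta,\qquad\iint\{(A_1-A_0)\circ F_*\}\,G\ge c_0\delta^2.$$
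*There are $\rho\in(0,1)$ and $c_1>0$, depending only on $M,c_0,C_0$, such that the minimizers $m_j$ of $J_{B_j}$, with $B_j=(1-\rho)Q_*+\rho A_j$, satisfy $d_{SW}(m_0,m_1)\ge c_1\delta$.*

*Proof.* Constants here depend on $M$ and $C_0$. Put $F_j=F_{m_j}$ and $r_j(u)=B_j(F_j(u))-u$. Comparison with $\mu_*$ gives $\|B_j-Q_{m_j}\|\le C\rho\delta$, and hence $d_{SW}(m_j,\mu_*)\le C\rho\delta$. By the substitution $t=F_j(u)$ and by (5),
$$\|r_j\|_++\|F_j-F_*\|_-\le C\rho\delta.$$
Differentiating (4) along the mixture from $m_j$ to $\omega_\pm$ gives $\iint r_j(F_*\pm G-F_j)\ge0$. Therefore
$$\Big|\iint r_jG\Big|\le\iint r_j(F_*-F_j)\le C\rho^2\delta^2.$$

Let $\Delta=A_1-A_0$. If $A$ is $B_1$ or $\Delta$, Lemma B.1 and (5) give
$$\|A\circ F_\mu-A\circ F_\nu\|_+\le C\|F_\mu-F_\nu\|_-\le Cd_{SW}(\mu,\nu).$$
Now integrate the identity
$$r_1-r_0=(B_1\circ F_1-B_1\circ F_0)+\rho(\Delta\circ F_0-\Delta\circ F_*)+\rho\,\Delta\circ F_*$$
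against $G$. We obtain $c_0\rho\delta^2\le C\rho^2\delta^2+C\delta\,d_{SW}(m_0,m_1)$. Choosing $\rho$ small proves the claim. ∎

Finally, we construct oscillating perturbations. Fix a smooth radial function $\chi$ with $0\le\chi\le1$, equal to one on $\{|z|\le1/2\}$ and supported in the open unit ball. For $\lambda\ge2$, define
$$\phi_0=\lambda^{-1}\partial_1\{\chi(z)\sin\lambda z_1\},\qquad\phi_1=\partial_1\chi,\qquad G_j(\theta,u)=\int_{\langle\theta,z\rangle\le u}\phi_j(z)\,dz.$$
Both $\phi_j$ have integral zero and are bounded uniformly in $\lambda$. Put
$$\vartheta=(1-\theta_1^2)^{1/2},\qquad\Lambda=(1+\lambda\vartheta)^{-p},\qquad H(u,r)=\int_{\mathbb R^{p-1}}\chi(u,y)\cos(ry_1)\,dy.$$

**Lemma B.5.** *The functions $G_j$ vanish for $|u|\ge1$, and*
$$G_0=\lambda^{-1}\theta_1H(u,\lambda\vartheta)\sin(\lambda\theta_1u),\qquad G_1=\theta_1H(u,0).$$
*Moreover, $|H(u,\lambda\vartheta)|+|\partial_uH(u,\lambda\vartheta)|\le C\Lambda$ and $\int_\Theta\Lambda\le C\lambda^{1-p}$. If $\vartheta\le1/\lambda$, then $\int_{-1/4}^{1/4}G_0^2\,du\ge c\lambda^{-2}$.*

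*Proof.* The divergence theorem gives $\int_{\langle\theta,z\rangle\le u}\partial_1\psi=\theta_1\mathcal R\psi(\theta,u)$. The formulas follow because $\chi$ is radial and the projection of $e_1$ on $\theta^\perp$ has length $\vartheta$. Integration by parts in $y_1$ bounds $H$ and $\partial_uH$, and polar coordinates bound $\int\Lambda$. The last claim holds because $H(u,r)\ge c$ for $|u|\le1/4$ and $0\le r\le1$. ∎

## Appendix C: Proofs

### C.1 Proof of Proposition 2.1

Suppose the ball with center $z_0$ and radius $2h$ lies in $D$. For $|s|\le1$, let $\nu_s$ have density
$$|D|^{-1}\Big\{1+(\eta\phi_0+s\lambda^{-1}\phi_1)\Big(\frac{z-z_0}h\Big)\Big\},\qquad z\in D.\tag{10}$$
Here we fix $z_0$ and $h$ and take $s=0$. For each $\lambda$, choose $\eta>0$ so small that $\nu_0\in\mathscr F$.

If (A1) held, then $(Q_{\nu_0}+Q_*)/2=Q_\omega$ for some $\omega\in\mathscr F$. The parallelogram law would give, for almost every $\theta$,
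$$W(\theta):=\int_0^1(Q_{\nu_0}-Q_*)^2dt=\int\langle\theta,z\rangle^2\,d(2\nu_0+2\mu_*-4\omega)(z).$$
So $W$ would be a nonnegative quadratic form, and $\operatorname{ess\,sup}W\le p\int_\Theta W$. However, (5) and Lemma B.5 give
$$\operatorname{ess\,sup}W\ge c\eta^2\lambda^{-2},\qquad\int_\Theta W\le C\eta^2\lambda^{-p-1}.$$
This is a contradiction for large $\lambda$. ∎

### C.2 Proof of Propositions 3.1 and 3.2

Let $m$ minimize $J_B$, and let $\omega\in\mathscr F$. By (S) and Lemma B.1, the function $v\mapsto\int_0^v\{B(t)-u\}dt$ is strongly convex between $F_m(u)$ and $F_\omega(u)$, with modulus $\kappa/\{Mg_*(u)\}$. Distribution functions are affine along mixtures. Hence (4) gives, for $0<a<1$,
$$0\le J_B((1-a)m+a\omega)-J_B(m)\le a\{J_B(\omega)-J_B(m)\}-a(1-a)\frac\kappa M\|F_\omega-F_m\|_-^2.$$
Divide by $a$, let $a\to0$ and apply (5). This proves (1) and uniqueness. Since $J_{\hat B}(\hat m)\le J_{\hat B}(m)$,
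$$J_B(\hat m)-J_B(m)\le2\langle\hat B-B,Q_{\hat m}-Q_m\rangle\le2\|\hat B-B\|\,d_{SW}(\hat m,m).$$
Together with (1), this proves (2).

For Proposition 3.2, write $s_G=s_+-s_-$ for the positive and negative parts. Then $Es_+\ge1$, and Lemma B.1 gives
$$\partial_tB_G(x)\ge(M^{-2}-M^2Es_-)\,Q_*'.$$
Case 2 is immediate. Case 1 follows from $s_-\le(s_G-1)^2/4$ and $E(s_G-1)^2=\varrho^2(x)$.

In case 3, $B_G(X)=E[Q_\mu\mid X]$ almost surely, and this satisfies (S) with $\kappa=M^{-2}$. Since $B_G$ is affine, the set of $x$ at which this condition holds is closed and convex. It has full probability, so it contains the stated hull. ∎

### C.3 Proof of Proposition 4.1

It suffices to treat a sample of size exactly $N$ from $\nu\in\mathscr F_M$. Write $Q=Q_\nu$, $\hat Q=Q_{\hat\nu_N}$ and $b=E\hat Q-Q$.

For a univariate law with a positive density on an interval, Theorem 5.1 of Bobkov and Ledoux (2019) states that
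$$E\int_0^1(\hat Q-Q)^2dt\le\frac2{N+1}\int_0^1t(1-t)Q'(t)^2dt.$$
By Lemma B.1 the last integral is at most $M^2R\int Q'\le M^2R^2$. Jensen's inequality gives the first bound.

For the second bound we may assume $N\ge4$. Replacing $\theta$ by $-\theta$, we need only consider $t\le1/2$. The variable $\hat Q(t)$ has the law of $Q(V)$, where $V\sim\mathrm{Beta}(j,N+1-j)$ and $j=\lceil Nt\rceil$. We have $|EV-t|\le1/N$ and $\operatorname{Var}V\le j/N^2$.

For $t\le2/N$, Lemma B.1 and Jensen's inequality give $|b(t)|\le CN^{-1/p}$. This range contributes at most $CN^{-1-2/p}$ to $\|b\|^2$.

Cover the remaining range by intervals $[\tau,2\tau]$ with dyadic $\tau\in[1/N,1/4]$. For $t\in[\tau,2\tau]$ we have $E(V-t)^2\le4\tau/N$. Put
$$Y=Q(V)-Q(t)-Q'(t)(V-t),\qquad S(t)^2=\int_{I_\tau}\frac{|Q'(s)-Q'(t)|^2}{|s-t|^{1+2\sigma}}\,ds.$$
If $V\in I_\tau$, the Cauchy–Schwarz inequality gives $|Y|\le S(t)|V-t|^{1+\sigma}$. Otherwise $|V-t|\ge\tau/2$ and $\max(V,t)\le5|V-t|$, so Lemma B.1 gives
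$$|Y|\le C\tau^{1/p-1}|V-t|\le C\tau^{1/p-2}(V-t)^2.$$
Taking expectations,
$$|b(t)|\le C\tau^{1/p-1}N^{-1}+CS(t)(\tau/N)^{(1+\sigma)/2}.$$
By Lemma B.3 and $N\tau\ge1$,
$$\int_\Theta\int_\tau^{2\tau}b^2\le C\tau^{2/p-1}N^{-2}+CN^{-1-\sigma}\tau^{2/p-\sigma}\le CN^{-1-\sigma}\tau^{2/p-\sigma}.$$

If $p=2$, the power of $\tau$ is $1/2$, and the dyadic sum is at most $CN^{-3/2}$. If $p\ge3$, the power is negative, the smallest $\tau$ dominates, and the sum is at most $CN^{-1-2/p}$. ∎

### C.4 Proof of Theorem 5.1

Translate so that $0\in D$. All sliced quantile functions are then bounded by $R$. Set
$$\zeta(x)=(1,\Sigma^{-1/2}(x-EX)),\qquad\zeta_i=\zeta(X_i),\qquad\hat S=n^{-1}\sum_i\zeta_i\zeta_i^\top.$$
In $\mathcal H^{q+1}$, define $\beta=E[\zeta(X)Q_\mu]$ and $\hat\beta=\hat S^{-1}n^{-1}\sum_i\zeta_iQ_{\hat\mu_i}$. Then $B_G(x)=\zeta(x)^\top\beta$. The weights $s_{iG}(x)=\zeta(x)^\top\hat S^{-1}\zeta_i$ have average one, so $\hat m_G(x)$ minimizes $J_{\zeta(x)^\top\hat\beta}$. By (2),
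$$d_{SW}^2(\hat m_G(x),m_G(x))\le4M^8\kappa^{-2}\{1+\varrho^2(x)\}\|\hat\beta-\beta\|^2.\tag{11}$$

Decompose
$$Q_{\hat\mu_i}=\zeta_i^\top\beta+e_i+d_i,\qquad d_i=E[Q_{\hat\mu_i}\mid X_i,\mu_i]-Q_{\mu_i}.$$
Then $\|d_i\|\le b_N$, and the $\zeta_ie_i$ are independent and centered. Bessel's inequality gives $\|\beta\|\le R$, so $\|e_i\|\le3R|\zeta_i|$. Therefore
$$E\Big\|n^{-1}\sum_i\zeta_ie_i\Big\|^2\le\frac{9K_XR^2}n,\qquad\Big\|\hat S^{-1/2}n^{-1}\sum_i\zeta_id_i\Big\|^2\le b_N^2.$$
The second bound is Bessel's inequality for the empirical inner product.

Let $\Omega$ be the event $\hat S\succeq I/2$. The preceding bounds give
$$E\big[\|\hat\beta-\beta\|^2\mathbf 1_\Omega\big]\le72K_XR^2/n+4b_N^2.$$
Also $P(\Omega^c)\le4E\|\hat S-I\|_F^2\le4K_X/n$, and $d_{SW}\le R$ always. Combining these facts with (11) proves (3).

Under (A1) or (A2), $Q_{m_G(x)}$ is the projection of $B_G(x)$ onto a convex set containing $\{Q_\omega:\omega\in\mathscr F\}$. The projection inequality gives (1) with constant one, and the rest of the argument is unchanged. ∎

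### C.5 Proof of Theorem 5.2

The upper bound is Theorem 5.1. For the lower bound we take $\mu$ independent of $X$. Then $B_G(x)=EQ_\mu$, so the law belongs to $\mathcal P$.

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two data laws have total variation distance at most $v<1$ and their targets are at distance $d$, the maximal squared risk is at least $(1-v)d^2/8$.

**Step 1: the term $n^{-1}$.** Fix distinct $\omega_0,\omega_1\in\mathscr F_M$ and let $J=\lceil2\sqrt n\rceil$. Under the $j$th law, $0\le j\le J$, let $\mu=\omega_1$ with probability $\sin^2(\pi j/2J)$ and $\mu=\omega_0$ otherwise. The first and last targets are $\omega_0$ and $\omega_1$. Hence two consecutive targets are at least $d_{SW}(\omega_0,\omega_1)/J$ apart.

Even when the $\mu_i$ are observed, consecutive data laws have Hellinger affinity $\cos^n(\pi/2J)\ge1/2$. Their total variation distance is thus at most $\sqrt3/2$, and the risk is at least $c/n$.

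**Step 2: the perturbations.** Fix an integer $L\ge\alpha_p/\epsilon$. Constants may now depend on $L$. We use the family (10), which lies in $\mathscr F_M$ when $\eta$ is small and $\lambda$ is large.

Fix a ball of radius $2h_*$ in $D$. For $p=2$, use this ball, with $h=h_*$. For $p\ge3$, shrink it toward a vertex $z_v$ to obtain a ball of any radius $2h\le2h_*$. Choose coordinates so that $\langle e_1,z-z_v\rangle\ge c|z-z_v|$ on $D$. Define the rescaled section volume
$$\gamma(\theta,u)=|D|h^{1-p}g_*(\theta,\langle\theta,z_0\rangle+hu).$$
For $|u|\le1$, uniformly in $h$,
$$\gamma\ge c,\qquad|\partial_u\log\gamma|\le p-1,\qquad\gamma\le C\ \text{ if }\vartheta\le c.\tag{12}$$
The first bound comes from the inscribed ball. The second holds because $\gamma^{1/(p-1)}$ is concave and nonnegative on $[-2,2]$. The third is immediate for $p=2$. For $p\ge3$ it holds because the sections in question lie within distance $Ch$ of $z_v$.

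Let $\xi+L\sim\mathrm{Binomial}(2L,1/2)$. Let $\pi_0$ and $\pi_1$ be the laws of $\xi/L$ given that $\xi$ is even and odd, respectively. Both are symmetric on $[-1,1]$, and their characteristic functions satisfy
$$\hat\pi_0(v)-\hat\pi_1(v)=2\sin^{2L}(v/2L).\tag{13}$$
Their moments of order below $2L$ therefore agree. Put $A_j=\int Q_{\nu_s}\,d\pi_j(s)$.

**Step 3: separation of the targets.** Define $T_s(u)$ by
$$Q_{\nu_s}\circ F_*(\langle\theta,z_0\rangle+hu)=\langle\theta,z_0\rangle+hT_s(u).$$
This map preserves $[-1,1]$ and is the identity outside it. For $|u|\le1$,
$$\int_u^{T_s}\gamma=-s\lambda^{-1}G_1(T_s)-\eta G_0(T_s).$$
By (12) and Lemma B.5, $|T_s-u|\le C/\lambda$, and
$$\gamma(u)(T_s-u)=-s\lambda^{-1}G_1(u)-\eta G_0(T_s)+O(\lambda^{-2}).\tag{14}$$
All remainders are uniform in $\theta,u,s,h$ and $\eta\le1$.

Put $V=\theta_1^2H(u,0)/\gamma(u)\in[0,1]$. Equation (14) gives $\lambda\theta_1T_s=\lambda\theta_1u-sV+O(\eta+\lambda^{-1})$, and hence
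$$G_0(T_s)=\lambda^{-1}\theta_1H(u,\lambda\vartheta)\sin(\lambda\theta_1u-sV)+O\{\Lambda\lambda^{-1}(\eta+\lambda^{-1})\}.$$
Let $\bar T_j=\int T_s\,d\pi_j$. Averaging (14) and using the symmetry of $\pi_j$,
$$\gamma(u)(\bar T_j-u)=-\eta\,\hat\pi_j(V)G_0(u)+O(\eta^2\Lambda\lambda^{-1}+\lambda^{-2}).$$
Integrating over $\Theta\times[-1,1]$ and using Lemma B.5 and (13), we obtain
$$\int(\bar T_j-u)^2\gamma\le C(\lambda^{-p-1}+\lambda^{-4}),\qquad\int G_0^2/\gamma\le C\lambda^{-p-1},\tag{15}$$
and
$$\int(\bar T_1-\bar T_0)G_0\ge2\eta\int\sin^{2L}\Big(\frac V{2L}\Big)\frac{G_0^2}\gamma-C(\eta^2+\lambda^{-1})\lambda^{-p-1}.\tag{16}$$

The integrand on the right of (16) is nonnegative. For large $\lambda$, on the set $\{\vartheta\le1/\lambda,\ |u|\le1/4\}$ we have $\gamma\le C$ and $V\ge c$. The integral is therefore at least $c\lambda^{-p-1}$. Fix $\eta$ small. Then the left side of (16) is at least $c\lambda^{-p-1}$ for all sufficiently large $\lambda$.

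Let $N_1=Nn^{1/L}$, let $\lambda_1$ be a large constant, and choose
$$(h,\lambda)=\begin{cases}(h_*,\ \lambda_1N_1^{1/2}),&p=2,\\(h_*N_1^{-1/p},\ \lambda_1),&p\ge3.\end{cases}$$
In both cases $\lambda^{-4}\le C\lambda^{-p-1}$, with $C$ depending on $\lambda_1$, and
$$\delta^2:=h^{p+2}\lambda^{-p-1}\asymp N_1^{-\alpha_p}\ge n^{-\epsilon}N^{-\alpha_p}.$$

Returning to the original coordinates multiplies each integral in (15) and (16) by $h^{p+2}/|D|$. So Lemma B.4 applies with $G=F_{\nu_0}-F_*$, where $\omega_\pm$ are given by (10) with $s=0$ and amplitude $\pm\eta$.

Under law $j$, let $\mu=\mu_*$ with probability $1-\rho$, and otherwise let $\mu=\nu_s$ with $s\sim\pi_j$. By Lemma B.4 the two targets are at least $c\delta$ apart.

**Step 4: closeness of the data laws.** Write $d\nu_s/d\nu_0=1+s\psi$. Then $\int\psi\,d\nu_0=0$ and $a:=\int\psi^2d\nu_0\le Ch^p\lambda^{-2}$, with $C$ independent of $\lambda_1$. Choose $\lambda_1$ so large that $Na\le(2n)^{-1/L}$.

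Let $P_j=\int\nu_s^{\otimes N}d\pi_j(s)$. In the expansion of $\prod_{l\le N}\{1+s\psi(z_l)\}$, products over distinct subsets are orthogonal in $L^2(\nu_0^{\otimes N})$. Moment matching therefore gives
$$\Big\|\frac{d(P_0-P_1)}{d\nu_0^{\otimes N}}\Big\|_{L^2}^2\le4\sum_{r\ge2L}\binom Nra^r\le4(Na)^{2L}.$$
The total variation distance is thus at most $(Na)^L\le1/(2n)$ for one subject, and at most $1/2$ for all $n$. Le Cam's bound gives risk at least $c\delta^2$. Together with Step 1, this proves the theorem. ∎

### C.6 Proof of Corollary 5.1

Let $\Delta$ be the difference of the densities of $\mu,\nu\in\mathscr F$, extended by zero, and let $d=d_{SW}(\mu,\nu)>0$. The Fourier slice theorem, the boundedness of $g_*$ and (5) give
$$\int|\xi|^{-p-1}|\mathcal J\Delta(\xi)|^2d\xi=C\iint(F_\mu-F_\nu)^2\le Cd^2.$$

Choose $\psi_{\mathbf a}\in C_c^\infty(\operatorname{int}D)$ dual to the monomials $y^{\mathbf a}$ of degree below $k$. For $z\in D$ and $0<h\le1$, put
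$$\psi_{z,h}(y)=h^{-p}\sum_{\mathbf a}z^{\mathbf a}\,\psi_{\mathbf a}\big(z+(y-z)/h\big).$$
By convexity this kernel is supported in $D$. It reproduces the value at $z$ of every polynomial of degree below $k$. Its $L^1$ norm is bounded, and its $\dot H^{(p+1)/2}$ norm is $O(h^{-p-1/2})$.

Taylor's theorem and the Cauchy–Schwarz inequality now give
$$|\Delta(z)|\le Ch^k+\Big|\int\psi_{z,h}\Delta\Big|\le C\big(h^k+h^{-p-1/2}d\big),$$
where $C$ also depends on the constants in (F2). Taking $h=(d/R)^{2/(2k+2p+1)}$ yields $d_\infty(\mu,\nu)\le Cd^{2k/(2k+2p+1)}$. Apply Theorem 5.1. ∎

### C.7 Proof of Theorem A.1

By Lemma B.1, $B(x)$ satisfies (S) with $\kappa=M^{-2}$ for almost every $x$ near $\mathcal T$. By continuity it does so for every $x\in\mathcal T$. In view of (2), it suffices to bound $\sum_iw_i(x)Q_{\hat\mu_i}-B(x)$. Constants may depend on (L1)–(L2).

Bernstein's inequality on a polynomial grid shows that $h^{-j}\hat\upsilon_j(x)\to f_X(x)\int u^jK(u)du$ uniformly in probability, for $j=0,1,2$, where $f_X$ is the density of $X$. It also shows that every window $[x-h,x+h]$ contains at most $Cnh$ predictors, with probability tending to one. On an event of probability tending to one, determined by the predictors, we therefore have
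$$\sum_i|w_i|\le C,\qquad\sum_iw_i^2\le\frac C{nh},\qquad\sum_i|w_i(x)-w_i(x')|\le\frac{C|x-x'|}{h^3}.$$
Also $\sum_iw_i=1$, $\sum_iw_i(X_i-x)=0$, and $w_i=0$ for $|X_i-x|>h$.

Write $Q_{\hat\mu_i}=B(X_i)+d_i+\varepsilon_i$, with $d_i$ as in Section C.4. Taylor's theorem gives $\|\sum_iw_iB(X_i)-B(x)\|\le Ch^2$, and clearly $\|\sum_iw_id_i\|\le Cb_N$. Given the predictors, the $\varepsilon_i$ are independent, centered and bounded in norm by $2R$.

Theorem 3.5 of Pinelis (1994) implies that independent centered Hilbert-valued variables with $\|Y_i\|\le a_i$ satisfy
$$P\Big(\Big\|\sum_iY_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_ia_i^2}\Big).$$
So $\|\sum_iw_i(x)\varepsilon_i\|$ exceeds $r$ with conditional probability at most $2e^{-cnhr^2}$. With Proposition 4.1, this gives the pointwise claim. A union bound over a grid of mesh $n^{-4}$, together with the Lipschitz bound on the weights, gives the uniform claim. ∎
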